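# False Convergence of Inexact and Self-Adaptive ADMM for Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the FedADMM-InSa algorithm of Song, Wang and Zuazua, each client chooses its own local accuracy and its own penalty parameter. The convergence of this combination was left open. We ask a more basic question: when the algorithm converges, is its limit the solution? We show that it need not be, even on strongly convex quadratic problems where each mechanism alone converges correctly. A client can pass the inexactness test forever without training, while the residuals that drive the penalty rule tend to zero and the global model converges linearly to a wrong point. This happens for all balancing and memory parameters, and server memory lets it persist under random client sampling. Under full participation, we prove that permanent idleness is the only source of false limits. They cannot be approached faster than $\tau^{-k/2}$, where $\tau$ is the penalty update factor, and this rate can be attained. Finally, we repair the algorithm by changing one residual, at no cost in gradients or communication. With enough server memory, the repaired method converges linearly under partial participation without ever freezing the penalties.

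## 1. Introduction

Federated learning (FL) trains a common model on data that remain with the clients (McMahan et al., 2017). Since clients differ in data and hardware, it is attractive to let each of them tune its own part of the algorithm. This paper studies whether the model obtained in this way still accounts for every client.

### 1.1. Background

Federated versions of the alternating direction method of multipliers (ADMM) correct for heterogeneous data by giving each client a multiplier (Acar et al., 2021; Zhou and Li, 2023). They require two choices: the accuracy of the local solves and the penalty parameters.

FedADMM-InSa (Song et al., 2025) automates both. A client trains until its residual is at most a fraction $\sigma$ of the residual of its previous local model, a test that goes back to Yue et al. (2018) and Glowinski et al. (2022). It then updates its penalty by residual balancing (He et al., 2000; Boyd et al., 2011). The server averages the new aggregate with its previous model, using a memory parameter $\delta$.

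### 1.2. Current Challenges

The available guarantees do not cover this combination. Song et al. (2025) prove convergence for fixed penalties and full participation, and support the adaptive method by experiments. Dai et al. (2026) handle partial participation with another locally testable criterion, again for a fixed penalty.

Results on adaptive penalties restrict the adaptation. He et al. (2000) and, for node-specific penalties, Xu et al. (2017) require summable relative changes. Song et al. (2016) eventually reset and freeze the penalties. Tang and Toh (2023) let a single penalty change indefinitely, provided that each new value lies in a prescribed interval. Wohlberg (2017) shows that residual balancing is sensitive to scaling and can therefore be slow.

### 1.3. Research Motivations

Slow or oscillating iterates are visible to the user, whereas convergence to a wrong model may not be. We therefore ask whether a convergent run of FedADMM-InSa must solve the problem.

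The question arises from three features of this algorithm. The local solver starts at the global model, but the test compares with the previous local model, so it may pass before any step is taken. A client that takes no step then lowers its penalty. Finally, $\sigma$ tends to one as the penalty tends to zero, which makes the next test easier. It is classical that summable step sizes can halt an iteration early. Here the penalty is the step size of the multiplier, and the issue is whether the algorithm can make it summable by itself.

### 1.4. Main Contributions

1. We construct false limits for all balancing and memory parameters, and also under client sampling (Theorem 3.3). They are not confined to special losses: with large memory, one inexact client can be lost on any problem satisfying a nondegeneracy condition (Theorem 3.4).
2. We identify the cause of every false limit under full participation, together with a sharp bound on how fast it can be approached (Theorem 3.2).
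3. We give a repair and prove its linear convergence for large memory, with inexact solves, partial participation and no limit on the number of penalty changes (Theorem 3.5 and Corollary 3.6). The result also covers the unmodified balancing rule with exact solves.

The counterexamples concern Algorithm 3 of Song et al. (2025) as it is stated. Their experiments use the variant in their Remark 3.4, in which every selected client trains. With full gradients and full participation, we show that this variant has no false limits. Thus a substitution proposed to improve performance also matters for correctness.

### 1.5. Organization

Section 2 recalls the algorithm and Section 3 states the results. Section 4 works out an explicit example, and Section 5 concludes. The proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Federated Learning

We consider

$$\min_{z\in\mathbb R^n}F(z):=\sum_{i=1}^m\alpha_if_i(z),\qquad \alpha_i>0,\quad\sum_{i=1}^m\alpha_i=1,\tag{2.1}$$

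under the following standing assumption.

**Assumption 2.1.** Each $f_i$ is $c_i$-strongly convex with $c_i>0$, and $\nabla f_i$ is $s_i$-Lipschitz.

Put $c=\min_ic_i$ and $s=\max_is_i$. The minimizer is $z^*$, and $w^*=(u^*,\lambda^*,z^*)$ is given by $u_i^*=z^*$ and $\lambda_i^*=\nabla f_i(z^*)$. Linear convergence always means R-linear convergence.

### 2.2. FedADMM-InSa

Fix $\mu,\tau>1$ and $\delta\ge0$. The state consists of $w^k=(u^k,\lambda^k,z^k)$ and the penalties $\beta_i^k>0$. In round $k$ the server selects some clients. The others keep their variables and penalties.

#### 2.2.1. Client's Local Update

The local objective of a selected client and its gradient are

$$L_i^k(u)=f_i(u)-(\lambda_i^k)^\top(u-z^k)+\tfrac{\beta_i^k}{2}\|u-z^k\|^2,\qquad e_i^k(u)=\nabla f_i(u)-\lambda_i^k+\beta_i^k(u-z^k).$$

The client runs gradient descent on $L_i^k$ from $z^k$. It returns the first iterate, possibly $z^k$ itself, that satisfies

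$$\|e_i^k(u_i^{k+1})\|\le\sigma_i^k\|e_i^k(u_i^k)\|,\qquad\sigma_i^k=\frac1{1+\sqrt{\beta_i^k/(2c_i)}}.\tag{2.2}$$

We use full gradients, and learning rates $\eta_i^k$ with $\omega\le\eta_i^k(s_i+\beta_i^k)\le1$ for a fixed $\omega>0$. The client then sets

$$\lambda_i^{k+1}=\lambda_i^k-\beta_i^k(u_i^{k+1}-z^k).\tag{2.3}$$

With $p_i^k=\beta_i^k\|u_i^{k+1}-u_i^k\|$ and $d_i^k=\|u_i^{k+1}-z^k\|$, its new penalty is

$$\beta_i^{k+1}=\begin{cases}\tau\beta_i^k,&d_i^k>\mu p_i^k,\\ \beta_i^k/\tau,&p_i^k>\mu d_i^k,\\ \beta_i^k,&\text{otherwise.}\end{cases}\tag{2.4}$$

A selected client is *idle* if it returns $z^k$ because this point passes (2.2). It *trains* if it takes at least one gradient step from $z^k$ or returns the minimizer of $L_i^k$. It is an *exact client* if it always returns that minimizer.

#### 2.2.2. Server's Aggregation

With $B_k=\sum_i\alpha_i\beta_i^k$, the server computes

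$$\hat z^{k+1}=\frac1{B_k}\sum_{i=1}^m\alpha_i(\beta_i^ku_i^{k+1}-\lambda_i^{k+1}),\qquad z^{k+1}=\frac{\hat z^{k+1}+\delta z^k}{1+\delta}.\tag{2.5}$$

We use one result of the original paper.

**Theorem 2.2** (Song et al., 2025, Theorem 3.3). *Let participation be full, the penalties fixed and $\delta>0$. Suppose that the inequality in (2.2) holds in every round with constant tolerances $0<\sigma_i<(1+\sqrt{\beta_i/(2c_i)})^{-1}$. Then $w^k\to w^*$.*

The strict inequality holds automatically if the constants $c_i$ used in (2.2) are smaller than the true moduli of strong convexity.

## 3. The Limits of FedADMM-InSa

### 3.1. The Penalty Rule with Exact Solves

We first show that (2.4) alone cannot drive a penalty to zero. Define the *secant residual*

$$\tilde d_i^k=\|\nabla f_i(u_i^{k+1})-\nabla f_i(u_i^k)\|/\beta_i^k.\tag{3.1}$$

**Lemma 3.1.** *For an exact client, $d_i^k=\tilde d_i^k$ at every selection after the first. If client $i$ is exact, or uses $\tilde d_i^k$ in place of $d_i^k$ in (2.4), then for any sequence of global models,*

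$$\tau^{-1}\min\{\beta_i^0,\sqrt{\mu c_i}\}\le\beta_i^k\le\tau\max\{\beta_i^0,\sqrt{s_i/\mu}\}\qquad(k\ge0).\tag{3.2}$$

*If moreover $\tau^2s_i\le\mu^2c_i$, its penalty changes only finitely often.*

The proof rests on the familiar identity $\lambda_i^{k+1}=\nabla f_i(u_i^{k+1})$ for exact solves (see, e.g., Hong et al., 2016). It turns (2.4) into a comparison of $(\beta_i^k)^2$ with a secant estimate of the curvature. Xu et al. (2017) also choose penalties from secant estimates, by a different rule.

### 3.2. The Possible Limits

**Theorem 3.2.** *Let participation be full. Let the points $u_i^{k+1}$ be arbitrary, let (2.3)–(2.5) hold, and suppose that $w^k\to\bar w=(\bar u,\bar\lambda,\bar z)$. Put $\bar e_i=\nabla f_i(\bar z)-\bar\lambda_i$.*

1. *We have $\sum_i\alpha_i\bar\lambda_i=0$, and $\bar u_i=\bar z$, $p_i^k\to0$, $d_i^k\to0$ for all $i$. Hence $\bar w=w^*$ if and only if all $\bar e_i$ vanish.*
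2. *If client $i$ trains in infinitely many rounds, then $\bar e_i=0$.*
3. *If client $i$ always satisfies (2.2) and $\bar e_i\ne0$, then*

$$\sum_{k\ge0}\sqrt{\beta_i^k}<\infty,\qquad\liminf_{k\to\infty}\tau^{k/2}\|w^k-\bar w\|>0.\tag{3.3}$$

So at a false limit of the algorithm, some clients are idle from a certain round on. The point $\bar z$ minimizes the objective in which their losses are replaced by the linear functions $\bar\lambda_i^\top z$. The residuals $p_i^k$ and $d_i^k$ still tend to zero. On the other hand, a run with $\|w^k-\bar w\|=o(\tau^{-k/2})$ always solves (2.1).

### 3.3. False Convergence

The next theorem shows that all clients but one can be lost. Let $n=1$, $m\ge2$ and $t\in(0,1)$. For client 1, take

$$f_1(u)=\tfrac{t^2}{2}u^2,\qquad c_1=\tfrac{t^3}{2},\qquad s_1=t^2,\qquad\eta_1^k=\frac1{s_1+\beta_1^k}.$$

Let $f_2,\dots,f_m$ be arbitrary losses with $f_i'(0)>0$, so that $z^*<0$. Start from

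$$z^0=u_1^0=1,\quad\lambda_1^0=t^2,\quad\beta_1^0=t;\qquad u_i^0=2,\quad\lambda_i^0=0,\quad\beta_i^0=\epsilon\quad(i\ge2).$$

**Theorem 3.3.** *In this setting, let $\mu,\tau>1$ and the weights be arbitrary. Assume one of the following:*

*(a) participation is full, $\delta\ge0$ and $1+t\le\sqrt\tau$;*

*(b) $\delta>0$, a given schedule selects each client $i$ with a limiting frequency $\pi_i>0$, and $(1+t)^{\pi_1}<\tau^{\pi_i/2}$ for all $i\ge2$.*

*Then, for all sufficiently small $\epsilon>0$, clients $2,\dots,m$ never train, $w^k$ converges to some $\bar w$, and $z^k\to0\ne z^*$ linearly. In case (a) with $\delta=0$, we have $\|w^k-\bar w\|=O((1+t)^{-k})$.*

For $\tau<4$, the choice $t=\sqrt\tau-1$ and $\delta=0$ shows that the rate in (3.3) is sharp.

Random sampling does not remove the problem. Suppose that the selected sets are independent and identically distributed with equal positive inclusion probabilities, that $\delta>0$ and that $1+t<\sqrt\tau$. Then (b) holds almost surely, so the probability of false convergence tends to one as $\epsilon\to0$.

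We now turn to general losses in any dimension.

**Theorem 3.4.** *Let $m\ge2$, let participation be full and let all $f_i$ be $C^2$. Let client $j$ follow Section 2.2.1 and let the other clients be exact, with given initial penalties. Put $G=\sum_{i\ne j}\alpha_if_i$. Let $a\in\mathbb R^n$ be a point at which the smallest eigenvalue of $\nabla^2G(a)$ is simple, with unit eigenvector $q$, and*

$$q^\top\nabla^2f_j(a)\nabla F(a)\ne0.\tag{3.4}$$

*Set $\lambda_j^0=-\nabla G(a)/\alpha_j$. Then there are $\delta_0$ and a nonempty open set $\Omega$ of initial data $(u^0,(\lambda_i^0)_{i\ne j},z^0)$ with the following property. For each $\delta\ge\delta_0$, each point of $\Omega$ and all sufficiently small $\beta_j^0$, client $j$ never trains and $z^k\to a\ne z^*$ linearly.*

If $a$ minimizes $G$, then $\lambda_j^0=0$. This describes a client that joins a running federation, communicates in every round, and has no effect on the final model. For quadratic losses with a simple smallest eigenvalue of $\nabla^2G$, condition (3.4) excludes only a hyperplane, so almost every point of $\mathbb R^n$ is a possible limit.

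### 3.4. A Convergent Version of FedADMM-InSa

We propose to *replace $d_i^k$ by $\tilde d_i^k$ in (2.4)*. Both gradients in (3.1) are already needed for (2.2), and no parameter is added. By Lemma 3.1, the change does not affect an exact client after its first selection, and it keeps all penalties in a compact subinterval of $(0,\infty)$. The next theorem shows that this suffices when the server has enough memory.

**Theorem 3.5.** *Let each client be selected at least once in every $T$ consecutive rounds. When selected, let it be idle or train for any number of steps. Let the penalties follow any rule that changes them only at selections, by a factor of at most $\tau$, and keeps them in $[\underline\beta,\overline\beta]\subset(0,\infty)$. Put*

$$\rho=\max\left\{\frac12,\ \frac1{1+\sqrt{\underline\beta/(2s)}},\ \Big(1-\frac{\omega\underline\beta}{s+\underline\beta}\Big)^{1/4}\right\}<1.$$

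*If*

$$(1+\delta)\underline\beta\ge\frac{48\,\tau T(s+\overline\beta)}{1-\rho},\tag{3.5}$$

*then $w^k\to w^*$ linearly from every initial point.*

**Corollary 3.6.** *Consider FedADMM-InSa with the secant residual, or with the original residual and exact clients.*

1. *Under the participation condition of Theorem 3.5, it converges linearly to $w^*$ for all sufficiently large $\delta$. An explicit threshold is given by (3.2) and (3.5).*
2. *Suppose that each $f_i$ is $c_i'$-strongly convex, where $c_i'>c_i$ and $\tau^2s_i\le\mu^2c_i'$. Under full participation, it converges to $w^*$ for every $\delta>0$.*

**Remark 3.7.** Memory alone is no remedy, since Theorem 3.3(a) holds for every $\delta$. The threshold (3.5) is far above the value $\delta=0.01$ used by Song et al. (2025), and we do not claim that it is sharp.

## 4. An Explicit Example

Theorems 3.3 and 3.4 use small initial penalties. We now show that false convergence also occurs from the usual initialization, with equal penalties and constant learning rates.

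### 4.1. Setup

Let $m=2$ and $\alpha_1=\alpha_2=1/2$, with full participation and

$$f_1(u)=\tfrac18u^2,\qquad f_2(u)=125(u+1)^2,\qquad z^*=-\tfrac{1000}{1001}.$$

We take $\mu=5$, $\tau=2$, $\delta=0.01$ and $\beta_i^0=1$, all values from the experiments of Song et al. (2025). Let $c_1=0.01$, $c_2=200$, $\eta_1=0.8$ and $\eta_2=2\cdot10^{-4}$. We start from $u_i^0=z^0=1$ and $\lambda_i^0=0$.

### 4.2. Results Analysis

**Proposition 4.1.** *In this example, client 2 takes one gradient step in the entire run, and $z^k\to-2/5$ linearly.*

*Proof.* In round 0, one step solves the subproblem of client 1. One step lowers the residual of client 2 from $500$ to $474.9<\frac{20}{21}\cdot500$. Hence $u^1=(0.8,0.9)$, $\lambda^1=(0.2,0.1)$ and $z^1=71/101$. Both penalties remain 1, because $p_i^0=d_i^0$.

In later rounds, $\lambda_1^k=u_1^k/4$ and $\beta_1^k=1$ give $|e_1^k(z^k)|=\frac14|e_1^k(u_1^k)|$, while $\sigma_1^k<\frac14$. So client 1 again returns the exact minimizer. Its penalty is unchanged, because $d_1^k=p_1^k/4$.

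Put $Z^k=z^k+0.4$, $Y^k=u_1^k+0.4$ and $C^k=Z^k-0.75Y^k$. If client 2 is idle in rounds $1,\dots,k$, then

$$Y^{k+1}=0.8(Y^k+C^k),\qquad Z^k-Z^{k+1}=\vartheta_kD^k,\qquad C^{k+1}=(1-\vartheta_k)D^k,$$

where $D^k=0.2(Z^k+C^k)=0.15Y^k+0.4C^k$ and $\vartheta_k=1/(1.01(1+\beta_2^k))\in[1/2.02,1)$. Since $Y^1=1.2$ and $C^1>0$, induction gives

$$z^k-z^{k+1}\ge0.089\cdot0.8^{k-1},\qquad0<Z^{k+1}\le0.91Z^k.$$

Client 2 is idle in round 1, because $0<e_2^1(z^1)<426$ and $e_2^1(u_2^1)>475$. Suppose that it has been idle in rounds $1,\dots,k$. Then $\beta_2^{k+1}=2^{-k}$, and $z^{k+1}$ passes (2.2) if

$$\frac{2^{-k/2}}{20}\cdot426\le250\,(z^k-z^{k+1}).$$

This holds because $21.3\cdot2^{-k/2}\le22.25\cdot0.8^{k-1}$. Thus client 2 stays idle and $Z^k\to0$ linearly. ∎

Table 1 lists the first rounds.

| $k$ | $z^k$ | $\beta_2^k$ | $\lvert e_2^k(z^k)\rvert/\lvert e_2^k(u_2^k)\rvert$ | $\sigma_2^k$ |
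|---|---|---|---|---|
| 0 | 1 | 1 | 1 | 0.952 |
| 1 | 0.703 | 1 | 0.896 | 0.952 |
| 2 | 0.574 | 1/2 | 0.924 | 0.966 |
| 3 | 0.428 | 1/4 | 0.907 | 0.976 |
| 4 | 0.285 | 1/8 | 0.900 | 0.983 |

*Table 1. From round 1 on, the global model passes the test of client 2.*

On the same example, the method converges to $z^*$ with fixed penalties (Theorem 2.2), with exact solves, or with the secant residual (Corollary 3.6). The failure is therefore caused by the interaction of the two mechanisms.

For quadratic losses, multiplying $w^0-w^*$ by a nonzero number multiplies every $w^k-w^*$ by that number and leaves the penalties unchanged. The example thus yields false limits from points arbitrarily close to $w^*$, which rules out a local convergence theorem as well.

## 5. Conclusions

FedADMM-InSa can converge linearly to a model that ignores some of its clients. The progress made by the other clients satisfies an idle client's test, and its tolerance approaches one quickly enough for this to continue forever. Under full participation, compulsory training excludes such limits. The secant residual keeps the penalties bounded away from zero and infinity, and gives global convergence for large server memory. We have not determined the least memory needed, nor whether compulsory training with the unmodified rule (2.4) converges for large memory.

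## A. Appendix

### A.1. Notations and a Basic Estimate

Write

$$r_i^k=\nabla f_i(z^k)-\lambda_i^k,\qquad v_i^k=u_i^{k+1}-z^k,\qquad\Delta^k=z^{k+1}-z^k,\qquad M_k=(1+\delta)B_k.$$

With $\xi_i^k=\nabla f_i(z^k)-\lambda_i^{k+1}+\beta_i^kv_i^k$, the update (2.5) becomes

$$M_k\Delta^k=\sum_i\alpha_i(\beta_i^kv_i^k-\lambda_i^{k+1})=-\nabla F(z^k)+\sum_i\alpha_i\xi_i^k.\tag{A.1}$$

**Lemma A.1.** *If client $i$ trains in round $k$, then, with $r=r_i^k$, $v=v_i^k$ and $\beta=\beta_i^k$,*

$$\|\nabla f_i(z^k)-\lambda_i^{k+1}\|^2\le\Big(1-\frac{\omega\beta}{s+\beta}\Big)\|r\|^2,\qquad\beta\|v\|\le2\|r\|,\qquad\omega\|r\|\le2(s+\beta)\|v\|.$$

*Proof.* The first gradient step lowers $L_i^k$ by at least $\eta_i^k\|r\|^2/2$. Further steps or exact minimization do not raise it. By convexity of $f_i$,

$$r^\top v+\frac\beta2\|v\|^2\le L_i^k(u_i^{k+1})-L_i^k(z^k)\le-\frac{\omega\|r\|^2}{2(s+\beta)}.$$

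Since $\nabla f_i(z^k)-\lambda_i^{k+1}=r+\beta v$, expanding the square gives the first claim. The second follows from $\|r+\beta v\|\le\|r\|$, and the third from the Cauchy–Schwarz inequality. ∎

### A.2. Proof of Lemma 3.1

An exact solve gives $\lambda_i^{k+1}=\nabla f_i(u_i^{k+1})$, and this identity persists while the client is not selected. So (2.3) gives $d_i^k=\tilde d_i^k$ at all later selections. The first selection changes the penalty by a factor of at most $\tau$.

Consider an update based on $\tilde d_i^k$. If $u_i^{k+1}=u_i^k$, the penalty does not change. Otherwise $(\beta_i^k)^2\tilde d_i^k/p_i^k\in[c_i,s_i]$. An increase therefore requires $\beta_i^k<\sqrt{s_i/\mu}$, and a decrease requires $\beta_i^k>\sqrt{\mu c_i}$. This proves (3.2).

If $\tau^2s_i\le\mu^2c_i$, such an increase ends below $\sqrt{\mu c_i}$, so the next change cannot be a decrease. The penalties are then eventually monotone, and (3.2) allows only finitely many changes. ∎

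### A.3. Proof of Theorem 3.2

*Part 1.* By (2.3), $\beta_i^kv_i^k\to0$. If $\bar u_i\ne\bar z$, then $d_i^k$ has a positive limit, so $\beta_i^k\to0$ and $p_i^k\to0$. But then (2.4) raises the penalty in every late round, a contradiction. Hence $\bar u_i=\bar z$ and $d_i^k\to0$.

Since $\beta_i^k\le\tau\beta_i^{k-1}$, we also have $\beta_i^kv_i^{k-1}\to0$. The identities $u_i^k-z^k=v_i^{k-1}-\Delta^{k-1}$ and $u_i^{k+1}-u_i^k=v_i^k-v_i^{k-1}+\Delta^{k-1}$ give

$$p_i^k=\beta_i^k\|\Delta^{k-1}\|+o(1),\qquad\beta_i^k\|u_i^k-z^k\|=\beta_i^k\|\Delta^{k-1}\|+o(1).\tag{A.2}$$

Let $\Lambda=\sum_i\alpha_i\bar\lambda_i$. By (A.1), $M_k\Delta^k\to-\Lambda$. Suppose that $\Lambda\ne0$. Then $B_k\to\infty$, so the largest penalty increases in infinitely many rounds. In each such round, some client $i$ raises its penalty and satisfies $\tau\beta_i^k>\max_l\beta_l^k\ge B_{k-1}/\tau$. Along these rounds, (2.4) and (A.2) yield

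$$\frac{d_i^k}{\mu}>p_i^k\ge\frac{\|\Lambda\|}{\tau^2(1+\delta)}-o(1),$$

which contradicts $d_i^k\to0$. Hence $\Lambda=0$. Since $\beta_i^k\le\tau B_{k-1}/\alpha_i$, both quantities in (A.2) tend to zero. The last assertion follows from $\nabla F(\bar z)=\sum_i\alpha_i\bar e_i$.

*Part 2.* Along the training rounds, Lemma A.1 gives $\omega\|r_i^k\|\le2s\,d_i^k+2\|\beta_i^kv_i^k\|\to0$. Since $r_i^k\to\bar e_i$, we get $\bar e_i=0$.

*Part 3.* Put $E^k=\nabla f_i(u_i^k)-\lambda_i^k$, so that $E^k\to\bar e_i\ne0$. We have $e_i^k(u_i^{k+1})=E^{k+1}$ and $e_i^k(u_i^k)=E^k+\beta_i^k(u_i^k-z^k)$. Thus (2.2) implies

$$\sqrt{\beta_i^k/(2c_i)}\,\|E^{k+1}\|\le\|E^k\|-\|E^{k+1}\|+\beta_i^k\|u_i^k-z^k\|.$$

The right side tends to zero, so $\beta_i^k\to0$, and the last term is $o(\beta_i^k)$. Hence there is $b>0$ with $b\sqrt{\beta_i^k}\le\|E^k\|-\|E^{k+1}\|$ for all large $k$. Summing and using $\beta_i^k\ge\tau^{-k}\beta_i^0$, we obtain

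$$b\sqrt{\beta_i^0}\,\tau^{-k/2}\le b\sum_{l\ge k}\sqrt{\beta_i^l}\le\|E^k-\bar e_i\|\le(s+1)\|w^k-\bar w\|$$

for all large $k$. ∎

### A.4. Proof of Theorem 3.3

Let $N_i(k)$ count the selections of client $i$ before round $k$, and put $N(k)=\min_{i\ge2}N_i(k)$. We first study a reference run. In it, client 1 is exact with penalty $t$. Every other client returns $z^k$ when selected and has penalty $\beta_i^k=\epsilon\tau^{-N_i(k)}$. We then check that the algorithm produces this run.

*Step 1: the recursion.* Write $y^k=u_1^k$ and $\nu=\delta/(1+\delta)$. In the reference run, $\lambda_1^k=t^2y^k$ and $\lambda_i^k=0$ for $i\ge2$. Define

$$C^k=z^k-(1-t)y^k,\qquad D^k=z^k-(1-t)y^{k+1},\qquad P^k=\frac1{B_k}\sum_{i\ge2}\alpha_i\beta_i^k\big(u_i^{k+1}-(1-t)y^{k+1}\big).$$

Since $\hat z^{k+1}=(1-t)y^{k+1}+P^k$, we have

$$z^k-z^{k+1}=\frac{D^k-P^k}{1+\delta},\qquad C^{k+1}=\nu D^k+\frac{P^k}{1+\delta}.\tag{A.3}$$

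If client 1 is not selected, then $y^{k+1}=y^k$ and $D^k=C^k$. If it is selected, then

$$y^{k+1}=\frac{z^k+ty^k}{1+t}=\frac{y^k+C^k}{1+t},\qquad D^k=\frac t{1+t}(z^k+C^k).\tag{A.4}$$

*Step 2: a lower bound on the progress.* Let $k-\ell_k$ be the last round up to $k$ in which client 1 is selected, with $\ell_k=k$ if there is none. With the convention $0^0=1$, put

$$b_k=t(1-t)(1+t)^{-N_1(k+1)}\nu^{\ell_k},\qquad\Gamma=\inf_{k\ge0}b_k\tau^{N(k)/2}.$$

In case (a), $\Gamma>0$ because $\ell_k=0$ and $1+t\le\sqrt\tau$. In case (b), $N_1(k)/k\to\pi_1>0$ implies $\ell_k=o(k)$. So $b_k\tau^{N(k)/2}\to\infty$, and again $\Gamma>0$. Note that $\Gamma\le1$ and that $\Gamma$ does not depend on $\epsilon$. Assume $\epsilon\le\alpha_1t\Gamma/4$.

We prove by induction that

$$z^0>\dots>z^k,\qquad y^k\ge(1+t)^{-N_1(k)},\qquad C^k\ge\nu b_{k-1},$$

where the last statement is replaced by $C^0=t$ for $k=0$. Assume this for $k$. Then $z^k\ge(1-t)y^k>0$. Whether or not client 1 is selected, Step 1 gives the bound for $y^{k+1}$ and $D^k\ge b_k$. Since $u_i^{k+1}\in[z^k,2]$ for $i\ge2$,

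$$0\le P^k\le\frac{2\epsilon\tau^{-N(k)}}{\alpha_1t}\le\frac{b_k}2.$$

Now (A.3) gives $C^{k+1}\ge\nu b_k$ and

$$z^k-z^{k+1}\ge\frac{D^k}{2(1+\delta)}\ge\gamma\tau^{-N(k)/2},\qquad\gamma:=\frac{\Gamma}{2(1+\delta)}.\tag{A.5}$$

This completes the induction.

By (A.4) and (A.5), each selection of client 1 multiplies $z^k$ by at most $1-t/(2(1+t)(1+\delta))$. Hence $z^k\to0$ linearly. All $u_i^k$ and $\lambda_i^k$ tend to zero as well.

*Step 3: the algorithm follows the reference run.* For client 1,

$$e_1^k(z^k)=t^2(z^k-y^k),\qquad e_1^k(y^k)=t(y^k-z^k),\qquad\sigma_1^k=\frac t{1+t}<t.$$

If $z^k\ne y^k$, it takes one step, which is exact. Otherwise $z^k$ is already the minimizer. In both cases $p_1^k=d_1^k$, so its penalty remains $t$.

Let $i\ge2$ be selected in round $k$. For $k\ge1$ we have $u_i^k\ge z^{k-1}$, so (A.5) gives $u_i^k-z^k\ge\gamma\sqrt{\beta_i^k/\epsilon}$. This also holds for $k=0$. Moreover,

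$$0<e_i^k(z^k)\le f_i'(1),\qquad e_i^k(u_i^k)\ge e_i^k(z^k)+c_i(u_i^k-z^k).$$

Therefore $z^k$ passes (2.2) whenever $\sqrt{\epsilon/(2c_i)}\,f_i'(1)\le c_i\gamma$, which is true for small $\epsilon$. Then $d_i^k=0<p_i^k$, and the penalty is divided by $\tau$, as required.

*Step 4: the rate.* In case (a) with $\delta=0$, we have $C^{k+1}=P^k=O(\tau^{-k})$. By (A.4),

$$(1+t)^{k+1}y^{k+1}=(1+t)^ky^k+(1+t)^kC^k,$$

and the last term is summable. Hence $y^k$, $z^k$ and all other components of $w^k$ are $O((1+t)^{-k})$. ∎

### A.5. Proof of Theorem 3.4

*Step 1: choice of $\Omega$.* Put

$$\tilde G(z)=G(z)-\nabla G(a)^\top z,\qquad g^k=\nabla\tilde G(z^k),\qquad\psi(z)=\|\nabla f_j(z)-\lambda_j^0\|.$$

The function $\tilde G$ is strongly convex with minimizer $a$. Let $h_1<h_2$ be the two smallest eigenvalues of $H=\nabla^2G(a)$. If $n=1$, set $h_2=s$, which exceeds $h_1$.

Since $\nabla f_j(a)-\lambda_j^0=\nabla F(a)/\alpha_j\ne0$, the function $\psi$ is $C^1$ near $a$. By (3.4), we can choose the sign of $q$ so that $q^\top\nabla\psi(a)>0$. For $\gamma\in(0,1]$, let $\mathcal K=\{xq+y:y\perp q,\ \|y\|\le\gamma x\}$. By continuity, there are $\gamma$, $b>0$, $\varepsilon\in(0,1/12]$ and a closed ball $U$ centered at $a$ such that

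$$\nabla\psi(z)^\top(g-\xi)\ge b\|g\|\qquad(z\in U,\ g\in\mathcal K,\ \|\xi\|\le3\varepsilon\|g\|).\tag{A.6}$$

Decrease $\varepsilon$ so that $4(1+3s)\varepsilon\le\gamma(h_2-h_1)$. Then shrink $U$ so that $\|\nabla^2G-H\|\le\varepsilon$ on $U$. Let $S\subset U$ be a nonempty open sublevel set of $\tilde G$, and put $R^k=\max_{i\ne j}\|r_i^k\|$. Define $\Omega$ by

$$z^0\in S,\qquad g^0\in\operatorname{int}\mathcal K,\qquad R^0<\varepsilon\|g^0\|,\qquad\psi(u_j^0)>\psi(z^0).$$

This set is open. It is nonempty because $\nabla\tilde G$ is a homeomorphism of $\mathbb R^n$ and $\psi$ is unbounded.

*Step 2: a reference run.* Let client $j$ always return $z^k$, with $\beta_j^k=\tau^{-k}\beta_j^0$ and $\beta_j^0\le1$. By Lemma 3.1, $\underline M\le M_k\le\overline M$, where the bounds are positive, independent of $\beta_j^0$ and of the point of $\Omega$, and proportional to $1+\delta$. By (A.1) and Lemma A.1,

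$$M_k\Delta^k=-g^k+\xi^k,\qquad\|\xi^k\|\le3R^k,\qquad R^{k+1}\le\rho_0R^k+s\|\Delta^k\|,$$

where $\xi^k=\sum_{i\ne j}\alpha_i\xi_i^k$ and $\rho_0<1$ is independent of $\delta$. Choose $\delta_0$ so that, for $\delta\ge\delta_0$, the number $\kappa=2s/\underline M$ satisfies

$$2\kappa\le\varepsilon(1-\rho_0),\qquad1-\kappa\ge\tau^{-1/2}.$$

We claim that $z^k\in S$, $g^k\in\mathcal K$ and $R^k\le\varepsilon\|g^k\|$ for all $k$. Assume this for $k$. Then $M_k\|\Delta^k\|\le2\|g^k\|$, so

$$\|g^{k+1}\|\ge(1-\kappa)\|g^k\|,\qquad R^{k+1}\le(\rho_0\varepsilon+\kappa)\|g^k\|\le\varepsilon\|g^{k+1}\|.\tag{A.7}$$

Smoothness gives

$$\tilde G(z^{k+1})\le\tilde G(z^k)-\frac{1-3\varepsilon-\kappa}{M_k}\|g^k\|^2\le\tilde G(z^k)-\frac{\|g^k\|^2}{2\overline M},\tag{A.8}$$

so $z^{k+1}\in S$. Averaging the Hessian over $[z^k,z^{k+1}]$ gives

$$g^{k+1}=g^k-M_k^{-1}(Hg^k-\zeta),\qquad\|\zeta\|\le(1+3s)\varepsilon\|g^k\|.$$

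Write $g^k=xq+y$ and $g^{k+1}=x'q+y'$ with $y,y'\perp q$. Since $\|g^k\|\le2x$ and $M_k\ge s$,

$$\gamma x'-\|y'\|\ge M_k^{-1}\big(\gamma(h_2-h_1)x-2\|\zeta\|\big)\ge0.$$

This proves the claim. By (A.8) and strong convexity, $z^k\to a$ linearly.

*Step 3: client $j$ is idle.* In round 0, this holds for small $\beta_j^0$ because $\psi(u_j^0)>\psi(z^0)$. By (A.6), $\psi(z^k)-\psi(z^{k+1})\ge b\|g^k\|/M_k$. In round $k+1$ we have $\|e_j^{k+1}(z^{k+1})\|=\psi(z^{k+1})$. If $\beta_j^0\le b/4$, then (A.7) also gives

$$\|e_j^{k+1}(u_j^{k+1})\|\ge\psi(z^k)-\beta_j^{k+1}\|\Delta^k\|\ge\psi(z^{k+1})+\frac{b\|g^0\|}{2\overline M}\,\tau^{-k/2}.$$

Thus $z^{k+1}$ passes (2.2) for all $k$ as soon as

$$\sqrt{\beta_j^0/(2c_j)}\,\max_U\psi\le\frac{b\|g^0\|}{2\overline M}.$$

In every round $d_j^k=0<p_j^k$, so the penalty is divided by $\tau$. Hence the algorithm produces the reference run. ∎

### A.6. Proofs of Theorem 3.5 and Corollary 3.6

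The argument is of small-gain type, as in the analysis of gradient tracking by Nedić et al. (2017). The additional difficulty is that an idle round need not contract the client's error.

*Step 1: contraction at each client.* Put $K=s+\overline\beta$. Fix a client $i$, with selection rounds $k_1<k_2<\cdots$. Write $r_l=\|r_i^{k_l}\|$ and $Z_l=\|z^{k_{l+1}}-z^{k_l}\|$. Let $R_l=\rho r_l$ if the client trains in round $k_l$, and $R_l=r_l$ otherwise. Then

$$R_{l+1}\le\rho R_l+KZ_l.\tag{A.9}$$

To see this, consider three cases.

- If it trains at $k_l$, Lemma A.1 gives $R_{l+1}\le r_{l+1}\le\rho^2r_l+sZ_l$.
- If it is idle at $k_l$ and trains at $k_{l+1}$, then $R_{l+1}=\rho r_{l+1}\le\rho(r_l+sZ_l)$.
- If it is idle both times, its previous model at $k_{l+1}$ is $z^{k_l}$. Since $\sigma_i^k\le\rho$, the test (2.2) gives $r_{l+1}\le\rho(r_l+\overline\beta Z_l)$.

*Step 2: the error in the server step.* Let $k_l\le k<k_{l+1}$. Then $\beta_i^k\le\tau\beta_i^{k_l}$, and the client's variables are those computed in round $k_l$. By Lemma A.1, or directly if that round was idle,

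$$\|\xi_i^k\|\le(1+2\tau)r_l+K\|z^k-z^{k_l}\|\le6\tau\big(R_l+K\|z^k-z^{k_l}\|\big).\tag{A.10}$$

Put $\varrho=\rho^{1/T}$ and expand the last bracket using (A.9). If $k_{l'}\le j<k_{l'+1}$ and $j<k$, the coefficient of $\|\Delta^j\|$ is at most $K\rho^{l-1-l'}$. This is at most $4K\varrho^{k-j}$, because $k-j\le(l+1-l')T$ and $\rho\ge1/2$. The remaining term $\rho^{l-1}R_1$ is $O(\varrho^k)$.

Consequently, the right side of (A.10) is at most $Q^k$, where

$$Q^{k+1}=\varrho Q^k+A\|\Delta^k\|,\qquad A=24\tau K,$$

and $Q^0$ is sufficiently large. Enlarging $Q^0$ to cover the rounds before the first selections, we get $\|\xi_i^k\|\le Q^k$ for all $i$ and $k$.

*Step 3: a Lyapunov function.* By (A.1), $\|M_k\Delta^k+\nabla F(z^k)\|\le Q^k$. Squaring and using smoothness, we obtain

$$F(z^{k+1})\le F(z^k)+\frac{(Q^k)^2-\|\nabla F(z^k)\|^2}{2M_k}-\frac{M_k-s}2\|\Delta^k\|^2.$$

Also, $(Q^{k+1})^2\le\varrho(Q^k)^2+A^2\|\Delta^k\|^2/(1-\varrho)$. For $V^k=F(z^k)-F(z^*)+(Q^k)^2/(2A)$, it follows that

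$$V^{k+1}-V^k\le-\frac{\|\nabla F(z^k)\|^2}{2M_k}-\frac12\Big(\frac{1-\varrho}A-\frac1{M_k}\Big)(Q^k)^2-\frac12\Big(M_k-s-\frac A{1-\varrho}\Big)\|\Delta^k\|^2.$$

Since $1-\varrho\ge(1-\rho)/T$, condition (3.5) gives $M_k\ge2A/(1-\varrho)$. Using $A\ge s$ and $\|\nabla F(z)\|^2\ge2c\,(F(z)-F(z^*))$, we conclude that

$$V^{k+1}\le\Big(1-\min\Big\{\frac c{(1+\delta)\overline\beta},\ \frac{1-\varrho}2\Big\}\Big)V^k.$$

So $z^k\to z^*$ and $Q^k\to0$ linearly. Finally, $r_l\le Q^{k_l}$ by Step 2. Lemma A.1 and the bound $T$ on the gaps then give $u_i^k\to z^*$ and $\lambda_i^k\to\nabla f_i(z^*)$ linearly. This proves Theorem 3.5. ∎

Part 1 of Corollary 3.6 follows because the bounds (3.2) do not depend on $\delta$. For part 2, Lemma 3.1 with $c_i'$ in place of $c_i$ shows that the penalties are eventually constant. From that round on, Theorem 2.2 applies with the constants $c_i'$. ∎
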